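\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\itop}{i_{\mathrm{top}}}
\newcommand{\ibot}{i_{\mathrm{bottom}}}
\DeclareMathOperator*{\avg}{avg}

\title{A Short Proof of the Query Bound for\\
Nearest Neighbor Search Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest Neighbor Search under Uncertainty (NNSU) asks for the data point
closest to a query when distances are observed only with noise. The main
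theorem of Mason, Tripathy, and Nowak says that a bandit search of a cover tree
solves this problem in $O(c^{17}\log(n)\log(n/\delta)\kappa)$ oracle calls.
Here $c$ is the expansion constant and $\kappa$ measures the effect of noise.
This paper gives a short, self-contained proof, with $c^{16}$ in place of
$c^{17}$. The key step gives weight $1/m$ to the $m$th closest point to the
query, after which one harmonic sum counts the candidates on all levels of the
tree. We make three conventions explicit, and show that the statement is false
without any one of them: levels with no new candidate are skipped, $\kappa$ is
at least $1$, and a doubly logarithmic term is retained. The proof also shows
that the cost of descending the tree and the cost of resolving the noise add
rather than multiply.
\end{abstract}

\section{Introduction}

This paper revisits the query complexity of Nearest Neighbor Search under
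Uncertainty (NNSU). As an example, taken from Mason, Tripathy, and
Nowak~\cite{MTN}, think of a host that must pick the closest of $n$ servers from
fluctuating delay measurements. It would like to probe only a few servers, and
to repeat a probe only when a comparison is close. The formal task is the
following.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{NNSU - Query Problem:}
We are given a cover tree on a set $\X$ of $n$ points in a metric space, a query
point $q$, and an oracle for noisy, unbiased measurements of distance. Using few
measurements, output the point of $\X$ closest to $q$, with error probability at
most $\delta$.}}
\medskip

The algorithm \texttt{Noisy-Find-Nearest} of \cite{MTN} walks down the tree and
prunes a set of candidates with a bandit routine. Its analysis must bound the
cost of one pruning and the number of prunings. The second is the delicate part,
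because the height of a cover tree is not bounded by any function of $n$ and the
expansion constant.

\subsection{Related Work}

Cover trees are due to Beygelzimer, Kakade, and Langford~\cite{BKL}, who built
on navigating nets~\cite{KL} and the expansion constant $c$ of Karger and
Ruhl~\cite{KR}. They stated an $O(c^{12}\log n)$ query bound for exact
distances. Curtin~\cite{Curtin} found a gap in their count of iterations, which
Elkin and Kurlin confirmed by a counterexample~\cite{EK22}. The closest rigorous
analysis that we know is the repair in \cite{EK23}. It adds an early exit to the
search and obtains $O(c^2\log n)$ iterations by locating points in annuli around
the query, passing to a subsequence, and iterating a growth inequality. A recent
account~\cite{DGGS} still lists bounded aspect ratio as a hypothesis for the
original cover tree, and refers to \cite{EK23} for its removal.

For noisy distances, the only proof that we know is that of
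\cite[Theorem~8]{MTN}. It imports the analysis of the $(\mathrm{ST})^2$
algorithm for finding all $\epsilon$-good arms~\cite{MJTN}, the analysis of
successive elimination~\cite{EMM}, and several results of \cite{BKL,KL}. It also
reads the bound of \cite{BKL} on explicit depth as a bound on the height of the
tree, a step that fails (Remark~\ref{rem:conventions}).

Several of our ingredients are borrowed. Tracking the ancestors of the nearest
neighbor, packing balls of equal radius, and treating the points very near the
query separately all appear in \cite{BKL}. Charging a round to one of two
sampled arms follows the analysis of \texttt{LUCB}~\cite{KTAS}. Reciprocal-rank
weights come from the study of small-world
networks~\cite{Kleinberg,LNKRT,KLT}, where they define random links. We have not
seen them applied to cover trees.

\subsection{Main Contributions}

We prove the query theorem of \cite{MTN}, with its instance-dependent $\kappa$
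and with $c$ unknown to the algorithm, from three observations.
\begin{enumerate}
\item Every round of the bandit routine samples a point whose confidence
interval is still long.
\item All candidates that survive a pruning lie in one fixed set $A$, and a
harmonic sum gives $|A|=O(c^6\log n)$.
\item At every pruning a point of $A$ makes its first appearance or is dropped
for good. So there are at most $2|A|$ prunings.
\end{enumerate}
The first replaces the analysis of $(\mathrm{ST})^2$. The other two replace the
depth bound of \cite{BKL}, and they need neither the early exit nor the annulus
argument of \cite{EK23}. The only external result used is Ville's inequality.

\subsection{Notation}

Let $n=|\X|\ge2$ and $0<\delta\le1/2$. Write $d_p=d(q,p)$ and
$d(q,S)=\min_{p\in S}d_p$. An oracle call for $p$ returns $d_p$ plus
independent, centered, $1$-subGaussian noise. Let $x_q$ be the nearest neighbor
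of $q$, let $d_*=d_{x_q}$, and let $\Delta=\min_{p\in\X\setminus\{x_q\}}d_p-d_*$.
We assume $\Delta>0$, since otherwise the bound to be proved is infinite. Let
$d_{\min}$ be the least distance between two points of $\X$, and put
\[
\rho=\min\{\Delta,d_{\min}\},\qquad
\Lambda=\log(n/\delta)+\log\log(e+1/\rho).
\]
Finally, $\Y=\X\cup\{q\}$ and $B(z,r)=\{y\in\Y:d(z,y)\le r\}$. All constants in
$O(\cdot)$ are absolute.

\section{Cover Trees for Nearest Neighbor Search}

A cover tree consists of sets $C_i\subseteq\X$ for integers
$\itop\ge i\ge\ibot$. The top set contains only the root, and $\ibot$ is the
highest level at which $C_i=\X$. Three invariants hold.
\begin{enumerate}
\item \textbf{Nesting:} $C_i\subseteq C_{i-1}$.
\item \textbf{Covering:} each point of $C_{i-1}$ is the child of one designated
parent in $C_i$, at distance at most $2^i$.
\item \textbf{Separation:} distinct points of $C_i$ are more than $2^i$ apart.
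\end{enumerate}
In particular, a point of $C_i$, viewed as a member of $C_{i-1}$, is its own
parent. Let $a_i\in C_i$ be the ancestor of $x_q$. Summing the covering
distances $2^i+2^{i-1}+\cdots$ gives
\begin{equation}\label{eq:ancestor}
d_{a_i}\le d_*+2^{i+1}.
\end{equation}

\begin{definition}
The expansion constant of $\Y$ is the least $c\ge2$ with
$|B(z,2r)|\le c\,|B(z,r)|$ for all $z\in\Y$ and $r\ge0$.
\end{definition}

\section{The Bandit Cover Tree Search for NNSU}\label{sec:alg}

Algorithms~\ref{alg:search} and~\ref{alg:cover} restate the search of
\cite{MTN}. Its last step, \texttt{find-smallest-in-set}, is in
Appendix~\ref{app:methods}. We add the test in line~4 of
Algorithm~\ref{alg:search}, which skips a level that offers no new candidate.
This is how cover trees are traversed in practice \cite[Section~5]{EK22}.

Each subroutine call uses fresh samples. After $t$ samples of $p$, it holds the
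interval $[\ell_p,u_p]$ centered at their mean, with half-length
\[
\phi_\eta(t)=\sqrt{4\log(\log_2(2t)/\eta)/t}.
\]
Here $\eta$ is a parameter of the call. We write $w_p=u_p-\ell_p$.

\begin{algorithm}[ht]
\caption{\texttt{Noisy-Find-Nearest}}\label{alg:search}
\begin{algorithmic}[1]
\State $Q_{\itop}\gets C_{\itop}$ and $\delta'\gets\delta/(n+1)$
\For{$i=\itop,\dots,\ibot+1$}
  \State $S_i\gets$ the children in $C_{i-1}$ of the points of $Q_i$
  \If{$S_i=Q_i$} $Q_{i-1}\gets Q_i$
  \Else{} $Q_{i-1}\gets\texttt{Identify-Cover}(S_i,2^i,\delta')$
  \EndIf
\EndFor
\State \Return $\texttt{find-smallest-in-set}(F,\delta')$, where $F=Q_{\ibot}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\texttt{Identify-Cover}(S,\epsilon,\delta')$}\label{alg:cover}
\begin{algorithmic}[1]
\State Set $\eta=\delta'/|S|$ and sample every point of $S$ once
\State Maintain $U=\min_{p\in S}u_p+\epsilon$ and
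       $L=\min_{p\in S}\ell_p+\frac32\epsilon$
\State Call $p\in S$ \emph{undecided} if currently $\ell_p\le U$ and $u_p\ge L$
\While{some point is undecided}
  \State Sample a minimizer of $\ell_p$, together with one or two undecided
         points
\EndWhile
\State \Return $\{p\in S:u_p<L\}$
\end{algorithmic}
\end{algorithm}

In \cite{MTN} the undecided points are chosen by a specific rule, one from each
side of an empirical threshold. Our proof covers every rule. The value
$\epsilon=2^i$ is the one in their pseudocode for \texttt{Identify-Cover} and in
\cite{BKL}; their surrounding text has $2^{i-1}$.

Call level $i$ \emph{active} if $S_i\ne Q_i$, and let $I$ be the set of active
levels. A point is \emph{new} at level $i$ if it lies in $S_i\setminus Q_i$, and
is \emph{dropped} at level $i$ if it lies in $Q_i\setminus Q_{i-1}$. Since a
point of $C_i$ is its own parent on all lower levels, we have
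$Q_i\subseteq S_i$, a new point lies in $C_{i-1}\setminus C_i$, and a dropped
point never returns. Therefore
\begin{equation}\label{eq:once}
\text{each point is new at most once and is dropped at most once.}
\end{equation}
Every active level has a new point, which differs from its parent. Hence
\begin{equation}\label{eq:active}
|I|\le n,\qquad\text{and}\qquad 2^i\ge d_{\min}\ \text{ for all } i\in I.
\end{equation}

\section{Theoretical Guarantees of \texttt{Noisy-Find-Nearest}}

We treat accuracy first and the number of oracle calls second. The proofs are in
Appendix~\ref{app:proofs}. Let $\E$ be the event that $d_p\in[\ell_p,u_p]$ for
every interval formed during the search. We use two standard facts, which are
checked in Appendix~\ref{app:external}. First, $\mathbb P(\E)\ge1-\delta$.
Second, for $s\ge\rho/6$,
\begin{equation}\label{eq:length}
\text{an interval of length at least $s$ is based on $O(\Lambda/s^2)$ samples.}
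\end{equation}

\subsection{Accuracy}

We start with the two subroutines. For $i\in I$ and $p\in S_i$, let
$g_{i,p}=\max\{2^i,\;d_p-d(q,S_i)\}$.

\begin{lemma}\label{lem:bandit}
On $\E$ the following hold.
\begin{enumerate}
\item[(a)] At an active level $i$, \texttt{Identify-Cover} stops after
$O\big(|S_i|+\Lambda\sum_{p\in S_i}g_{i,p}^{-2}\big)$ oracle calls. It keeps
every $p\in S_i$ with $d_p\le d(q,S_i)+2^i$, and no $p$ with
$d_p>d(q,S_i)+\frac32\,2^i$.
\item[(b)] If $x_q\in F$, then \texttt{find-smallest-in-set} returns $x_q$ after
$O\big(|F|+\Lambda\sum_{p\in F\setminus\{x_q\}}(d_p-d_*)^{-2}\big)$ oracle
calls.
\end{enumerate}
\end{lemma}

Together with \eqref{eq:ancestor}, this shows that the ancestors of $x_q$ are
never pruned and that the survivors of a pruning are close to $q$.

\begin{lemma}\label{lem:accuracy}
On $\E$, \texttt{Noisy-Find-Nearest} returns $x_q$, and
$d_p\le d_*+5\cdot2^{i-1}$ for all $i\in I$ and $p\in Q_{i-1}$.
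\end{lemma}

\subsection{Query Time Complexity}

The factor $\log n$ comes from the following packing bound, in which the balls
may have very different radii.

\begin{lemma}\label{lem:packing}
Let $z\in\Y$, let $P\subseteq\Y$, and let $k\ge1$ be an integer. Suppose that
the balls $B(p,r_p)$, $p\in P$, are pairwise disjoint and that
$d(z,p)\le(2^{k-1}-1)r_p$ for every $p\in P$. Then
$|P|\le c^k(1+\log(n+1))$. If the radii are all equal, then $|P|\le c^k$.
\end{lemma}

We apply it to the following sets, which do not depend on the oracle's answers:
\[
A_i=\{p\in C_i:d_p\le d_*+7\cdot2^i\},\qquad A=\bigcup_iA_i .
\]

\begin{lemma}\label{lem:sizes}
A point of $C_i$ has at most $c^4$ children in $C_{i-1}$. Moreover,
$|A_i|\le2c^6$ for every $i$, and $|A|=O(c^6\log n)$.
\end{lemma}

As in \cite{MTN}, the effect of noise is measured by averages over the run. With
an empty average read as $0$, let
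\[
\overline\kappa=\avg_{i\in I}\ \avg_{p\in S_i}\ g_{i,p}^{-2},\qquad
\kappa'=\avg_{p\in F\setminus\{x_q\}}(d_p-d_*)^{-2},\qquad
\kappa=\max\{1,\overline\kappa,\kappa'\}.
\]

\begin{theorem}\label{thm:main}
Let a cover tree on $\X$ and a query $q$ be given, and let $c$ be the expansion
constant of $\X\cup\{q\}$, which the algorithm does not know. With probability
at least $1-\delta$, \texttt{Noisy-Find-Nearest} returns $x_q$ after
\[
O\big(c^{16}\log(n)\,\Lambda\,\kappa\big)
\]
oracle calls. Furthermore, $\kappa\le\max\{1,\Delta^{-2},d_{\min}^{-2}\}$.
\end{theorem}

\begin{remark}
Our $\kappa'$ is that of \cite{MTN}, and our $\overline\kappa$ averages terms no
larger than theirs. Indeed, with $h=d_p-d(q,S_i)$, their term for $(i,p)$ is at
least $\min\{(2^{i-1}-h)^{-2},4^{-i}\}$, and both $|2^{i-1}-h|$ and $2^i$ are at
most $g_{i,p}$.
\end{remark}

\begin{remark}\label{rem:conventions}
Apart from the smaller power of $c$, Theorem~\ref{thm:main} differs from the
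printed statement in \cite{MTN} in three ways. Each is necessary.
\begin{enumerate}
\item \emph{Inactive levels are skipped.} Take $\X=\{0,1,M\}\subset\mathbb R$
with $M$ large (compare \cite[Example~2.3]{EK22}) and $q=1/4$. Then $c\le4$,
$\Delta=1/2$, and $d_{\min}=1$, but every cover tree has height at least
$\log_2M-O(1)$. A search that samples on every level violates the bound as
$M\to\infty$. If the height is at most $\min\{n,O(c^2\log n)\}$, as the proofs
in \cite{MTN} assume, then no skipping is needed. Our proof then applies with
$I$ taken to be all levels of the loop and $|I|$ bounded by the height.
\item \emph{We require $\kappa\ge1$.} Scaling up all distances preserves $c$ and
sends $\max\{\Delta^{-2},d_{\min}^{-2}\}$ to $0$, while the search still makes
at least one call.
\item \emph{The factor $\Lambda$ has a doubly logarithmic term.} The proof in
\cite{MTN} absorbs such terms into its constant $c_1$. They cannot be removed.
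For $\X=\{0,1\}$, $q=(1-\Delta)/2$, and exact oracle answers, the last step runs
until $2\phi_\eta(t)<\Delta$. This takes
$\Omega(\Delta^{-2}\log\log(1/\Delta))$ calls as $\Delta\to0$.
\end{enumerate}
\end{remark}

The costs due to noise are dominated by a geometric series over the levels.
Summing it removes the factor $\log n$ from the noise term.

\begin{corollary}\label{cor:additive}
On $\E$, the number of oracle calls is also
\[
O\Big(c^{12}\log n+\big(c^{10}d_{\min}^{-2}+c^{6}\Delta^{-2}\big)\Lambda\Big).
\]
\end{corollary}

\section{Conclusion}

The query bound for \texttt{Noisy-Find-Nearest} follows from counting the points
that can survive a pruning, with no reference to the depth of the tree. For
fixed $c$, $\Delta$, and $d_{\min}$, Corollary~\ref{cor:additive} gives
$O(\log(n/\delta))$ calls in place of $O(\log(n)\log(n/\delta))$, without
knowledge of $c$.

We have not optimized the powers of $c$. In particular, our bound of
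$O(c^6\log n)$ active levels is weaker than the $O(c^2\log n)$ obtained in
\cite{EK23} for a noiseless search with an early exit. The insertion and removal
bounds of \cite{MTN} are separate results and are not treated here.

\appendix

\section{Additional Methods and Pseudocode}\label{app:methods}

The last step of the search is successive elimination~\cite{EMM}.

\begin{algorithm}[ht]
\caption{$\texttt{find-smallest-in-set}(F,\delta')$}
\begin{algorithmic}[1]
\State Set $\eta=\delta'/n$ and $R\gets F$
\While{$|R|>1$}
  \State Sample every point of $R$ once
  \State Delete from $R$ every $p$ with $\ell_p>\min_{p'\in R}u_{p'}$
\EndWhile
\State \Return the remaining point of $R$
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{app:proofs}

\subsection{Accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
(a) Put $\epsilon=2^i$ and $\mu=d(q,S_i)$. On $\E$ we always have
$\min_p\ell_p\le\mu\le\min_pu_p$. So a returned point has
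$d_p\le u_p<L\le\mu+\frac32\epsilon$. A point with $d_p\le\mu+\epsilon$ has
$\ell_p\le U$. At termination it is not undecided, so $u_p<L$ and it is
returned.

Now consider the start of a round. Let $m$ be the minimizer of $\ell_p$ that the
round samples, and let $j$ be an undecided point that it samples. Then
\[
\ell_j\le u_m+\epsilon\qquad\text{and}\qquad u_j\ge\ell_m+\tfrac32\epsilon .
\]
Subtracting gives $w_j+w_m\ge\epsilon/2$. Charge the round to a point
$p\in\{j,m\}$ with the larger $w_p$, so that $\epsilon\le4w_p$. For either
choice of $p$ we have $\ell_p\le u_m+\epsilon$, and therefore
\[
d_p\le\ell_p+w_p\le\ell_m+w_m+\epsilon+w_p\le\mu+6w_p .
\]
Thus $w_p\ge g_{i,p}/6$, which is at least $\rho/6$ by \eqref{eq:active}. Every
round charged to $p$ samples $p$, so by \eqref{eq:length} there are
$O(\Lambda g_{i,p}^{-2})$ such rounds. A round makes at most three calls, and
the initialization makes $|S_i|$.

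(b) The point $x_q$ is never deleted, since $\ell_{x_q}\le d_*\le u_p$ for every
$p\in R$. After a round, all intervals in $R$ have the same length $w$. If
$p\ne x_q$ survives that round, then $d_p-w\le\ell_p\le u_{x_q}\le d_*+w$, so
$w\ge(d_p-d_*)/2\ge\rho/2$. By \eqref{eq:length}, $p$ is sampled at most
$1+O(\Lambda(d_p-d_*)^{-2})$ times. Finally, $x_q$ is sampled no more often than
the last point deleted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
We show by downward induction that $a_i\in Q_i$. This holds at the root. If
$a_i\in Q_i$, then $a_{i-1}\in S_i$, and \eqref{eq:ancestor} gives
\[
d_*\le d(q,S_i)\le d_{a_{i-1}}\le d_*+2^i .
\]
At an inactive level, $Q_{i-1}=S_i$ contains $a_{i-1}$. At an active level,
Lemma~\ref{lem:bandit}(a) shows that $a_{i-1}$ is kept, and that every kept
point $p$ has $d_p\le d_*+2^i+\frac32\,2^i=d_*+5\cdot2^{i-1}$. At the bottom,
$x_q=a_{\ibot}\in F$, and Lemma~\ref{lem:bandit}(b) applies.
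\end{proof}

\subsection{Query Time Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $D_p=B(z,2^{k-1}r_p)$. The triangle inequality gives
$B(p,r_p)\subseteq D_p\subseteq B(p,2^kr_p)$, so
\[
|B(p,r_p)|\ge c^{-k}|D_p|.
\]
If the radii are equal, then the sets $D_p$ coincide, and disjointness gives
$|P|\le c^k$.

In general, list $\Y$ in order of distance from $z$, breaking ties arbitrarily,
and give the $m$th point weight $1/m$. Since $D_p$ is an initial segment of the
list, each of its points has weight at least $1/|D_p|$. So each of the disjoint
balls $B(p,r_p)$ has weight at least $c^{-k}$. The total weight of $\Y$ is at
most $1+\log(n+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sizes}]
The children of $z\in C_i$ are within $2^i$ of $z$ and more than $2^{i-1}$
apart. Lemma~\ref{lem:packing} with radii $2^{i-2}$ and $k=4$ bounds their
number by $c^4$.

Call $p\in\X$ \emph{far} if $d_p>2d_*$. Since $B(q,d_*/2)=\{q\}$, at most
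$|B(q,2d_*)|\le c^2$ points are not far. A far point $p\in A_i$ satisfies
$d_p<d_p/2+7\cdot2^i$, that is,
\begin{equation}\label{eq:far}
d_p<14\cdot2^i .
\end{equation}
By separation and \eqref{eq:far}, Lemma~\ref{lem:packing} applies to the far
points of $A_i$ with $z=q$, radii $2^{i-1}$, and $k=6$. Hence
$|A_i|\le c^2+c^6$.

Now take distinct far points $p\in A_i$ and $p'\in A_j$ with $i\le j$. Both lie
in $C_i$, so $d(p,p')>2^i>d_p/14$. Therefore
\[
d_p+d_{p'}\le2d_p+d(p,p')<29\,d(p,p').
\]
So the balls $B(p,d_p/29)$ around the far points of $A$ are pairwise disjoint.
Lemma~\ref{lem:packing} with $z=q$ and $k=6$ gives
$|A|\le c^2+c^6(1+\log(n+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\E$. By Lemma~\ref{lem:accuracy} the search returns $x_q$. Each $Q_i$ is
either $\{a_{\itop}\}$ or the output of an active level. By \eqref{eq:ancestor}
and Lemma~\ref{lem:accuracy}, it is contained in some $A_j$.
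Lemma~\ref{lem:sizes} now gives
\[
Q_i\subseteq A,\qquad |Q_i|\le2c^6,\qquad |S_i|\le2c^{10}.
\]

Let $p$ be new at level $i$, with parent $p'\in Q_i\subseteq A$. If
$p'\in Q_{i-1}$, then Lemma~\ref{lem:accuracy} gives
$d_p\le d_{p'}+2^i\le d_*+7\cdot2^{i-1}$, so $p\in A_{i-1}$. Thus
\begin{equation}\label{eq:charge}
\text{either $p\in A$, or its parent is a point of $A$ dropped at level $i$.}
\end{equation}
At every active level, then, some point of $A$ is new or is dropped. By
\eqref{eq:once},
\[
|I|\le2|A|=O(c^6\log n).
\]

By Lemma~\ref{lem:bandit}, the total number of oracle calls is at most a
constant times
\begin{equation}\label{eq:total}
\sum_{i\in I}|S_i|+\Lambda\sum_{i\in I}\sum_{p\in S_i}g_{i,p}^{-2}
+|F|(1+\Lambda\kappa').
\end{equation}
This is at most
$2c^{10}|I|(1+\Lambda\overline\kappa)+2c^6(1+\Lambda\kappa')
=O(c^{16}\log(n)\Lambda\kappa)$.
Finally, $\kappa'\le\Delta^{-2}$, and $\overline\kappa\le d_{\min}^{-2}$ because
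$g_{i,p}\ge2^i\ge d_{\min}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
We bound the three terms of \eqref{eq:total} again. By \eqref{eq:once},
\eqref{eq:charge}, and the bound on children, at most $(1+c^4)|A|$ points are
ever new. Hence
\[
\sum_{i\in I}|S_i|\le2c^6|I|+(1+c^4)|A|=O(c^{12}\log n).
\]
By \eqref{eq:active}, the double sum is at most
$2c^{10}\sum_{i\in I}4^{-i}\le\frac83c^{10}d_{\min}^{-2}$. The last term is at
most $2c^6(1+\Lambda\Delta^{-2})$.
\end{proof}

\section{External Results Used in Proofs}\label{app:external}

The two facts about confidence intervals are standard, and \cite{MTN} takes
versions of them from \cite{HRMS,MJTN}. We check them by the usual dyadic
argument, starting from the following result.

\begin{lemma}[Ville's inequality~\cite{Ville}]
If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then
$\mathbb P(\exists t:M_t\ge a)\le1/a$ for every $a>0$.
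\end{lemma}

Every value of $\eta$ used by the search satisfies
$\delta/(n(n+1))\le\eta\le1/6$.

\paragraph{The probability of $\E$.}
Let $Z_t$ be the sum of the first $t$ noise terms for one point in one
subroutine call. For $x,y>0$, Ville's inequality applied to
$\exp(2yZ_t-2y^2t)$ gives $\mathbb P(\exists t:Z_t\ge x+yt)\le e^{-2xy}$. Fix an
integer $m\ge1$, and put $N=2^{m-1}$ and $b=\log(m/\eta)$. For $N\le t\le2N$,
concavity of the square root gives
\[
t\,\phi_\eta(t)\ge2\sqrt{bt}\ge\frac{2\sqrt b\,(\sqrt2N+t)}{(1+\sqrt2)\sqrt N}.
\]
The right side has the form $x+yt$ with
$2xy=8\sqrt2\,b/(1+\sqrt2)^2>1.9\,b$. Summing over $m$ and both signs of $Z_t$,
\[
\mathbb P\big(\exists t:|Z_t|>t\,\phi_\eta(t)\big)
\le2\sum_{m\ge1}(\eta/m)^{1.9}\le5\eta^{1.9}\le\eta .
\]
So, conditionally on the past, a subroutine call forms an incorrect interval
with probability at most $\delta'$. By \eqref{eq:active} there are at most $n+1$
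subroutine calls, and hence $\mathbb P(\E)\ge1-\delta$.

\paragraph{The bound \eqref{eq:length}.}
Suppose that $2\phi_\eta(t)\ge s\ge\rho/6$, and put $v=ts^2$. Then
$2t\le72v/\rho^2$, so $\log_2(2t)\le2\log_2(2+72v)\log_2(2+\rho^{-2})$.
Therefore
\[
v\le16\log\big(\log_2(2t)/\eta\big)\le O(\Lambda)+16\log\log_2(2+72v)
\le O(\Lambda)+v/2 .
\]
Hence $v=O(\Lambda)$, that is, $t=O(\Lambda/s^2)$.

\end{document}
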